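\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\VV}{\Omega}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ww}{\mathfrak{w}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\da}{\mathfrak{a}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scalar}[1]{\left\langle#1\right\rangle}

\title[Beta random walk on symmetric cones]{Lyapunov spectrum of the beta random walk\\ on symmetric cones}
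\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The beta random walk replaces each term of an increasing sequence by a beta distributed point between this term and the next one. We study it in an irreducible symmetric cone of rank $r$ and Peirce constant $d$, for parameters $p,q>(r-1)d/2$. On a twisted ring of $L$ sites, with $L(p+q)>1+(r-1)d$, we find all $r$ Lyapunov exponents in terms of Mellin--Barnes integrals. The same formula gives the whole Lyapunov spectrum of a ring of Haar unitary gates with one amplifying bond. For fixed $k$ and large $L$, the finite-size correction to the $k$th exponent is proportional to $1+(k-1)d$ when the twist is weak, and to $2k-1$, on every cone, when the twist is exponential in $L$. We also find the crossover. On the line, for beta-Riesz initial data with distinct parameters, the walk splits into $r$ scalar stationary walks, with logarithmic errors bounded in $L^2$. Each of its $r$ modes therefore has the Kardar--Parisi--Zhang fluctuation exponent $1/3$.
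\end{abstract}
\maketitle

\section{Introduction}
Consider the following dynamics: \emph{given an increasing sequence $(z_i)$ of positive numbers, replace every $z_i$ by $z_i+(z_{i+1}-z_i)B_i$, where the $B_i$ are independent and beta distributed with parameters $(p,q)$, and repeat}. This random average process \cite{FF} is the backward equation of the random walk in a beta environment, which was solved by Barraquand and Corwin \cite{BC}. We call it the beta random walk. It belongs to the Kardar--Parisi--Zhang (KPZ) class, and its stationary solutions come from an independence property of the beta distribution, see \cite{BRS,CN}.

Our subject is the same dynamics for sequences of $r\times r$ positive definite real matrices, increasing in the Loewner order:
\begin{align}\label{intro}
Z_i(t+1)=Z_i(t)+\big(Z_{i+1}(t)-Z_i(t)\big)^{1/2}\cdot B_i(t)\cdot\big(Z_{i+1}(t)-Z_i(t)\big)^{1/2}.
\end{align}
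Here the $B_i(t)$ are independent beta matrices with parameters $p,q>(r-1)/2$. The model is suggested by the work of Ko\l{}odziejek \cite{Ko}. If $Z_{i+1}(t)=I$, $X=I-Z_i(t)$ and $Y=I-B_i(t)$, then the variables whose independence is characterized there are $Z_i(t+1)$ and the quotient of $Z_i(t)$ by $Z_i(t+1)$. Thus \eqref{intro} iterates the transformation of \cite{Ko} over a lattice. For $r\geq2$ the recursion is nonlinear, so the representation as a sum over paths, on which the scalar theory rests, is not available.

We put \eqref{intro} on a ring by requiring $Z_{i+L}=\kappa Z_i$, where $\kappa>1$ is called the twist. For $L(p+q)>r$ we show that the $k$th largest eigenvalue of $Z_1(t)$ grows at a deterministic exponential rate $\gamma_k$, and that
\begin{align*}
\gamma_1+\ldots+\gamma_k=\frac{\int_{\RR^k}\sum_{j}\big(\psi(\zeta_j+p)-\psi(\zeta_j)\big)W_k(\tau)\,\dd\tau}{\int_{\RR^k}W_k(\tau)\,\dd\tau},\qquad k=1,\ldots,r,
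\end{align*}
where $\psi$ is the digamma function, $\zeta_j=1+\ii\tau_j$ and
\begin{align*}
W_k(\tau)=\prod_{j}\kappa^{\zeta_j}\left(\frac{\Gamma(\zeta_j)}{\Gamma(\zeta_j+p+q)}\right)^{L}\prod_{j<l}(\tau_j-\tau_l)\tanh\pi(\tau_j-\tau_l).
\end{align*}
The result holds on every irreducible symmetric cone, including the Lorentz cones and the exceptional one, and only the last product changes (Theorem \ref{main}). It has a linear counterpart, which gives the Lyapunov exponents of a brickwork circuit of Haar distributed gates on a ring with one amplifying bond (Theorem \ref{circuit}). Unitary networks of this kind describe directed waves and chiral metals \cite{SKR,CD}. For their connection with the scalar beta walk see \cite{BCa}.

The classical ensembles with a fully explicit Lyapunov spectrum are isotropic, see \cite{Ne,Fo}. Our model has local interactions, so one may ask how the spectrum depends on $L$. Let $u=L^{-1}\log\kappa$ and let $d$ be the Peirce constant of the cone. Theorem \ref{large} shows that, for fixed $k$ and $L\to\infty$,
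\begin{align*}
\gamma_k=H(u)-\frac{A(u)H''(u)}{2L}\times
\begin{cases}
1+(k-1)d+o(1) & \mbox{if } Lu^2\to0,\\
2k-1+o(1) & \mbox{if $u>0$ is fixed,}
\end{cases}
\end{align*}
with explicit $H$ and $A$, and it gives the crossover between the two cases. The first sequence is the one known from Dorokhov's theory of disordered wires \cite{Do,Be}, and it depends on the symmetry class. The second is the same for all cones. For $k=1$ it is the universal KPZ correction predicted by Krug and Meakin \cite{KM}, see also \cite{BD}. Its partial sums $k^2$ agree with the quadratic dependence on the density of lines in Kardar's replica calculation for non-crossing polymers \cite{Ka}, see also \cite{BLD}.

We also treat the walk on the whole line. The beta-Riesz laws of \cite[Theorem 6(3)]{Ko} give an $r$-parameter family of stationary states. When the parameters are distinct, one random change of basis reduces the walk to $r$ scalar stationary walks, with an error that does not grow in time (Theorem \ref{split}). Together with \cite{BRS}, this gives the KPZ exponent for each of the $r$ modes (Theorem \ref{kpz}). We do not identify limit laws of the fluctuations, and coinciding parameters are not covered.

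The closest earlier work concerns matrix polymers with inverse Wishart or Brownian disorder \cite{OC,ABO,KL,BO}. In particular, $\sigma$-finite stationary measures built from random walks on positive definite matrices appear in \cite{KL,BO}, and our measure \eqref{mu} is of the same type. Laws of large numbers for the inverse Wishart polymer are stated in \cite{BO} as conjectures. We do not consider that model here.

The proof of the main formula has three steps. A principal corner of the walk is again a beta random walk, so it suffices to find the growth rate of the determinant in each rank. The stationary state on a ring is a bridge of a multiplicative random walk in the cone. Finally, expectations for this bridge are computed by spherical inversion.

Sections 2 and 3 contain the facts on symmetric cones and on distributions that we use. The Lyapunov spectrum is found in Section 4 and analyzed for large rings in Section 5. Section 6 deals with the line.

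\section{Preliminaries}
Our reference for this section is \cite{FK}. Let $\En$ be a simple Euclidean Jordan algebra with unit $\ee$, rank $r$, Peirce constant $d$ and scalar product $\scalar{\xx,\yy}=\mathrm{tr}(\xx\yy)$. Let $\VV$ be its cone and put
$$\nu=\dim\En/r=1+(r-1)d/2.$$
The algebra $S_r(\KK)$ of Hermitian matrices over $\KK=\RR,\mathbb{C},\mathbb{H}$ has $d=1,2,4$, respectively. We write $\xx<\yy$ if $\yy-\xx\in\VV$ and $\xx\leq\yy$ if $\yy-\xx\in\bar\VV$, and we put $\DD=\{\xx\colon0<\xx<\ee\}$.

The identity component $G$ of the linear automorphism group of $\VV$ is unimodular, acts transitively on $\VV$ and preserves rank. For $g\in G$ we have $\det(g\xx)=\det(g\ee)\det\xx$, and the measure $\dd^*\xx=(\det\xx)^{-\nu}\dd\xx$ is $G$-invariant. The stabilizer of $\ee$ is denoted by $K$. A \emph{multiplication algorithm} is a measurable map $\ww\colon\VV\to G$ with $\ww(\xx)\ee=\xx$. An example is $\ww_1(\xx)=\mathbb{P}(\xx^{1/2})$, where $\mathbb{P}$ is the quadratic representation.

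The eigenvalues $\lambda_1(\xx)\geq\ldots\geq\lambda_r(\xx)$ are increasing functions of $\xx$, by the min-max theorem \cite{Hi}. We use the norm $\max_j|\lambda_j|$ on $\En$, so that $\norm{g}=\lambda_1(g\ee)$ for $g\in G$. If $\xx\in\VV$, then $\xx\leq\lambda_j(\xx)\ee+\yy$ for some $\yy\geq0$ of rank less than $j$. Applying $g$ we get
\begin{align}\label{eig}
\lambda_j(g\xx)\leq\norm{g}\lambda_j(\xx).
\end{align}

Fix a Jordan frame $\cb_1,\ldots,\cb_r$, with Peirce decomposition $\En=\bigoplus_{j\leq l}\En_{jl}$. Let $P_k$ be the orthogonal projection onto $\En^{(k)}=\bigoplus_{j\leq l\leq k}\En_{jl}$. This is a simple algebra of rank $k$, with the same Peirce constant if $k\geq2$. Its cone is denoted by $\VV^{(k)}$. The \emph{principal minor} $\Delta_k(\xx)$ is the determinant of $P_k\xx$ in $\En^{(k)}$. We call $\delta_j=\Delta_j/\Delta_{j-1}$, where $\Delta_0=1$, the $j$th \emph{pivot}. For $s\in\mathbb{C}^r$ we put $\Delta_s=\prod_j\delta_j^{s_j}$. A number added to $s$ is added to each coordinate.

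The average of $\Delta_k(h\xx)$ over $h\in K$ is a symmetric homogeneous polynomial of degree $k$ in the eigenvalues of $\xx$. It is affine in each of them, because $P_kh\cb_j$ has rank at most one. It is therefore a positive multiple of the $k$th elementary symmetric function. By Carath\'eodory's theorem the average is a finite convex combination. Hence there are $h_1,\ldots,h_J\in K$ and $C>0$ such that
\begin{align}\label{minors}
C^{-1}\prod_{j\leq k}\lambda_j(\xx)\leq\max_{l\leq J}\Delta_k(h_l\xx)\leq C\prod_{j\leq k}\lambda_j(\xx),\qquad\xx\in\VV.
\end{align}

Let $\TT\subset G$ be the \emph{triangular group} of the frame. Every $\xx\in\VV$ equals $T_\xx\ee$ for a unique $T_\xx\in\TT$, and
\begin{align}\label{tri}
\Delta_s(T_\xx\yy)=\Delta_s(\xx)\Delta_s(\yy),\qquad P_kT_\xx=T^{(k)}_{P_k\xx}P_k,
\end{align}
where $T^{(k)}$ refers to $\En^{(k)}$. Each $T\in\TT$ factors as $T=\nn(T)\da(T)$. The diagonal part $\da(T)$ multiplies $\En_{jl}$ by $(\delta_j(T\ee)\delta_l(T\ee))^{1/2}$, and $\da$ is a homomorphism. The operator $\nn(T)-\mathrm{Id}$ is \emph{raising}: it maps $\En_{jl}$ into the sum of the spaces $\En_{j'l'}$ with $j'\geq j$, $l'\geq l$ and $(j',l')\neq(j,l)$. A product of $2r-1$ raising operators is zero.

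For $\zeta\in\mathbb{C}^r$ let $s(\zeta)$ have coordinates $\zeta_j+(j-1)d/2$. The Plancherel density of $\VV^{(k)}$ is proportional to
\begin{align*}
\omega_k(\tau)=\prod_{1\leq j<l\leq k}\omega(\tau_j-\tau_l),\qquad\omega(x)=\left|\frac{\Gamma(d/2+\ii x)}{\Gamma(\ii x)}\right|^2\asymp x^2(1+|x|)^{d-2}.
\end{align*}
We need the following facts from \cite[Chapter XIV]{FK}. Part (b) is the inversion formula for $f\cdot\det^{\sigma+(r-1)d/4}$, evaluated at a multiple of $\ee$.

\begin{theorem}\label{sph}
(a) The spherical function $\int_K\Delta_{s(\zeta)}(h\xx)\,\dd h$ is symmetric in $\zeta_1,\ldots,\zeta_r$.

(b) Let $f$ be continuous and $K$-invariant on $\VV$, with $\int|f|\det^{\sigma+(r-1)d/4}\dd^*\xx<\infty$. Put $\widehat f(\zeta)=\int f\Delta_{s(\zeta)}\,\dd^*\xx$ for $\zeta_j=\sigma+\ii\tau_j$. If $\widehat f\omega_r$ is integrable in $\tau\in\RR^r$, then for $\kappa>0$
\begin{align*}
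f(\ee/\kappa)=C_\VV\,\kappa^{r(r-1)d/4}\int_{\RR^r}\kappa^{\zeta_1+\ldots+\zeta_r}\widehat f(\zeta)\,\omega_r(\tau)\,\dd\tau,
\end{align*}
where $C_\VV>0$ depends only on the cone.
\end{theorem}

\section{Probability distributions}
Throughout the paper $N=p+q$, and the parameters satisfy one of the following conditions:
\begin{itemize}
\item[(R)] $\VV$ is arbitrary and $p,q>(r-1)d/2$,
\item[(C)] $\En=S_r(\KK)$ with $\KK\in\{\RR,\mathbb{C},\mathbb{H}\}$, and $p=n_1d/2$, $q=n_2d/2$ for positive integers $n_1$, $n_2$.
\end{itemize}
The second case is needed only for circuits.

The \emph{Riesz measure} $R_p$ on $\bar\VV$ has Laplace transform $\det^{-p}$. If $p>(r-1)d/2$, its density on $\VV$ is proportional to $\det^{p-\nu}$. In case (C) it is proportional to the image of Lebesgue measure on $\KK^{n_1\times r}$ under $\Psi\mapsto\Psi^*\Psi$. For $s=s(\zeta)$ with all $\mathrm{Re}\,\zeta_j>0$, and $\bb\in\VV$, we have
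\begin{align}\label{conv}
\int_{\xx<\bb}\Delta_{s-\nu}(\bb-\xx)\,R_p(\dd\xx)=\Delta_{s+p-\nu}(\bb)\prod_{j=1}^r\frac{\Gamma(\zeta_j)}{\Gamma(\zeta_j+p)}.
\end{align}
Indeed, the two sides have the same Laplace transform \cite[Section VII.1]{FK}, and they transform in the same way under $\TT$.

In case (R), the \emph{beta distribution} $\mathcal{B}(p,q)$ has density proportional to $(\det\xx)^{p-\nu}\det(\ee-\xx)^{q-\nu}$ on $\DD$. For $\zeta\in(0,\infty)^r$, the \emph{beta-Riesz distribution} $\mathcal{BR}(s(\zeta),N)$ has density proportional to $\Delta_{s(\zeta)-\nu}(\xx)\det(\ee-\xx)^{N-\nu}$ on $\DD$. By \eqref{conv}, its pivots are independent scalar beta variables with parameters $(\zeta_j,N)$.

We now define a kernel $\beta_{p,q}(\mm,\dd\xx)$, which splits $\mm$ into two parts. In case (R) it is the law of $\ww(\mm)B$, where $B\sim\mathcal{B}(p,q)$. Since $B$ is $K$-invariant, this does not depend on $\ww$. In case (C) we write $\mm=\Psi^*\Psi$ with $\Psi\in\KK^{(n_1+n_2)\times r}$ and take the law of $\Psi^*\Pi\Psi$, where $\Pi$ is a uniformly distributed orthogonal projection of rank $n_1$. In both cases the kernel commutes with the action of $G$, and
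\begin{align}\label{splitting}
\iint F(\xx,\vb)\,R_p(\dd\xx)R_q(\dd\vb)=\iint F(\xx,\mm-\xx)\,\beta_{p,q}(\mm,\dd\xx)R_N(\dd\mm).
\end{align}
This is a change of variables in case (R), and it is the unitary invariance of Lebesgue measure in case (C).

The next two lemmas are classical for matrices, see e.g.\ \cite{OR} for the second one.

\begin{lemma}[Euler's integral]\label{euler}
For $\ab\in\VV$,
$$\int\det(\ab+\vb)^{-N}\beta_{q,p}(\mm,\dd\vb)=(\det\ab)^{-p}\det(\ab+\mm)^{-q}.$$
\end{lemma}
\begin{proof}
In case (R) let $\bb=\ab+\mm$. Inversion reverses the order, has Jacobian $\det^{-2\nu}$, and satisfies $\det(\xx^{-1}-\yy^{-1})=\det(\yy-\xx)/(\det\xx\det\yy)$. Substituting $\zz=\yy^{-1}$ we get
\begin{multline*}
\int_{\ab<\yy<\bb}\det(\yy-\ab)^{q-\nu}\det(\bb-\yy)^{p-\nu}(\det\yy)^{-N}\dd\yy\\
=(\det\ab)^{q-\nu}(\det\bb)^{p-\nu}\int_{\bb^{-1}<\zz<\ab^{-1}}\det(\ab^{-1}-\zz)^{q-\nu}\det(\zz-\bb^{-1})^{p-\nu}\dd\zz.
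\end{multline*}
The last integral is the normalizing constant of $\mathcal{B}(p,q)$ times $\det(\ab^{-1}-\bb^{-1})^{N-\nu}$. Dividing by this constant and by $(\det\mm)^{N-\nu}$ gives the result.

In case (C) we may take $\ab=\ee$. Then $\det(\ee+\vb)$ is distributed as the principal minor of order $n_2$ of a uniform rotation of $I+\Psi\Psi^*\in S_{n_1+n_2}(\KK)$. The integral is thus the spherical function whose exponent $s$ has $n_2$ coordinates $-N$ followed by $n_1$ zeros. The corresponding $\zeta$ is a permutation of the one for $s=(-q,\ldots,-q)$. By Theorem \ref{sph}(a), the integral equals $\det(I+\Psi\Psi^*)^{-q}=\det(\ee+\mm)^{-q}$.
\end{proof}

\begin{lemma}\label{corner}
In case (R), the image of $\beta_{p,q}(\mm,\cdot)$ under $P_k$ is the kernel $\beta_{p,q}(P_k\mm,\cdot)$ of the cone $\VV^{(k)}$.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be independent, with Wishart laws $e^{-\mathrm{tr}\,\xx}R_p(\dd\xx)$ and $e^{-\mathrm{tr}\,\xx}R_q(\dd\xx)$. By \eqref{splitting}, $B=T_{X+Y}^{-1}X$ has law $\mathcal{B}(p,q)$. Laplace transforms show that $P_kX$ and $P_kY$ have the analogous Wishart laws on $\VV^{(k)}$. By \eqref{tri}, $P_kB$ then has law $\mathcal{B}(p,q)$ on $\VV^{(k)}$, and $P_kT_\mm B=T^{(k)}_{P_k\mm}P_kB$.
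\end{proof}

The \emph{beta random walk} is the Markov chain on increasing sequences in $\VV$ given by
\begin{align}\label{walk}
Z_i(t+1)=Z_i(t)+X_i(t),\qquad X_i(t)\sim\beta_{p,q}\big(Z_{i+1}(t)-Z_i(t),\cdot\big),
\end{align}
where the $X_i(t)$ are conditionally independent given the past. In case (R) the sequences are strictly increasing. \emph{On the line} we use \eqref{walk} for all $i\in\mathbb{Z}$. \emph{On the ring} with $L$ sites and twist $\kappa>1$ we use it for $i=1,\ldots,L$ and put $Z_{i+L}=\kappa Z_i$. By Lemma \ref{corner}, in case (R) and for each $g\in G$,
\begin{align}\label{closed}
P_kgZ\mbox{ is a beta random walk on $\VV^{(k)}$ with the same parameters.}
\end{align}

The results will be stated in terms of the functions
\begin{align*}
U(\zeta)&=\psi(\zeta+N)-\psi(\zeta)=\int_0^\infty e^{-\zeta x}b(x)\,\dd x, & b(x)&=\frac{1-e^{-Nx}}{1-e^{-x}},\\
V(\zeta)&=\psi(\zeta+p)-\psi(\zeta)=\int_0^\infty e^{-\zeta x}\rho(x)b(x)\,\dd x, & \rho(x)&=\frac{1-e^{-px}}{1-e^{-Nx}}.
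\end{align*}
The function $b$ lies between $1$ and $N$. The function $\rho$ is Lipschitz and $\rho'>0$ on $[0,\infty)$, with $\rho'(0)=pq/(2N)$. Since $U$ is a decreasing bijection of $(0,\infty)$, we may define
\begin{align*}
H(u)=V(\sigma),\qquad A(u)=-U'(\sigma),\qquad\mbox{where }u=U(\sigma).
\end{align*}
If $\xi$ has density $xe^{-\sigma x}b(x)/A(u)$, then differentiation gives
\begin{align}\label{Hder}
H'(u)=\Ex\rho(\xi)\in(0,1),\qquad A(u)H''(u)=\mathrm{Cov}(\xi,\rho(\xi))>0.
\end{align}

\section{Lyapunov spectrum on a ring}
For $\sigma>0$, $\tau\in\RR^k$ and $\zeta_j=\sigma+\ii\tau_j$ put
\begin{align}\label{Lambda}
W_k(\tau)=\omega_k(\tau)\prod_{j=1}^k\kappa^{\zeta_j}\left(\frac{\Gamma(\zeta_j)}{\Gamma(\zeta_j+N)}\right)^L,\qquad
\Lambda_k=\frac{\int\sum_{j}V(\zeta_j)W_k(\tau)\,\dd\tau}{\int W_k(\tau)\,\dd\tau},
\end{align}
and $\Lambda_0=0$. Since $|W_k(\tau)|\leq C\prod_j(1+|\tau_j|)^{(k-1)d-LN}$, the integrals converge absolutely if
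\begin{align}\label{cond}
LN>1+(k-1)d.
\end{align}
They do not depend on $\sigma$, as one sees by fixing the differences $\zeta_j-\zeta_1$ and moving the contour of $\zeta_1$. In the next three theorems we assume \eqref{cond} for $k=r$. In case (R) this is automatic when $L\geq2$ and $r\geq2$.

We first construct a stationary state. A configuration $\yy=(\yy_i)$ on the ring is determined by its increments $\mm_i=\yy_{i+1}-\yy_i$, $i=1,\ldots,L$, because $(\kappa-1)\yy_1=\sum_i\mm_i$. Define
\begin{align}\label{mu}
\mu(\dd\yy)=\prod_{i=1}^L(\det\yy_i)^{-N}R_N(\dd\mm_i).
\end{align}
This measure is $G$-invariant. The convolution of the $L$ Riesz measures is $R_{LN}$, and $\yy_i\geq\yy_1$. Hence the image of $\mu$ under $\yy\mapsto\yy_1$ is a finite multiple of $\dd^*\xx$. Fix a positive function $\phi$ on $\VV$ with $\int_G\phi(g\xx)\,\dd g=1$ for all $\xx$, and let $\pi$ be the probability measure proportional to $\phi(\yy_1)\mu(\dd\yy)$.

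\begin{theorem}\label{inv}
In cases (R) and (C), the walk on the ring preserves $\mu$. If $Z(0)\sim\pi$, then the $G$-orbits of the configurations $Z(t)$ form a stationary Markov chain.
\end{theorem}
\begin{proof}
Let $\widetilde\mu$ be the joint measure of $\yy\sim\mu$ and of the next configuration $\yy'$. Put $\xx_i=\yy_i'-\yy_i$ and $\vb_i=\yy_{i+1}-\yy_i'$. By \eqref{splitting},
\begin{align*}
\widetilde\mu&=\prod_{i=1}^L(\det\yy_i)^{-N}R_p(\dd\xx_i)R_q(\dd\vb_i)\\
&=\kappa^{rq}\prod_{i=1}^L\det(\yy_i'+\vb_i)^{-N}R_q(\dd\vb_i)R_p(\dd\xx_{i+1}).
\end{align*}
In the second line we replaced $\yy_1$ and $\xx_1$ by $\yy_{L+1}=\kappa\yy_1$ and $\xx_{L+1}=\kappa\xx_1$, which gives the factor $\kappa^{rN-rp}$. The increments of $\yy'$ are $\mm_i'=\vb_i+\xx_{i+1}$, and they determine $\yy'$. By \eqref{splitting} and Lemma \ref{euler}, the marginal of $\yy'$ is
\begin{align*}
\kappa^{rq}\prod_{i=1}^L(\det\yy_i')^{-p}(\det\yy_{i+1}')^{-q}R_N(\dd\mm_i')=\mu(\dd\yy').
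\end{align*}

Now let $F\geq0$ be a $G$-invariant function of a configuration. Since $\widetilde\mu$ is $G$-invariant and $G$ is unimodular,
\begin{align*}
\int F(\yy')\phi(\yy_1)\,\dd\widetilde\mu&=\int_G\int F(\yy')\phi(\yy_1)\phi(g\yy_1')\,\dd\widetilde\mu\,\dd g\\
&=\int_G\int F(\yy')\phi(g^{-1}\yy_1)\phi(\yy_1')\,\dd\widetilde\mu\,\dd g=\int F(\yy')\phi(\yy_1')\,\mu(\dd\yy').
\end{align*}
So the orbits of $Z(0)$ and $Z(1)$ have the same law. The orbits form a Markov chain because the transition kernel commutes with $G$.
\end{proof}

\begin{theorem}\label{mean}
In cases (R) and (C), the denominator of $\Lambda_r$ is positive, and for $Z(0)\sim\pi$,
$$\Ex\log\frac{\det Z_1(1)}{\det Z_1(0)}=\Lambda_r.$$
\end{theorem}
\begin{proof}
Under $\prod_iR_p(\dd\xx_i)R_q(\dd\vb_i)$, the sum $\mm$ of the $2L$ variables has measure $R_{LN}$. Given $\mm$, the variables are distributed as $\ww_1(\mm)D$, where $D$ is a $K$-invariant (Dirichlet) random partition of $\ee$ whose law does not depend on $\mm$. This is a change of variables in case (R), and it is the polar decomposition in case (C).

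For $\xx\in\DD$ consider the chain
$$\xx=\yy_1\leq\yy_1'\leq\yy_2\leq\ldots\leq\yy_L'\leq\yy_{L+1}=\ee$$
with increments $\ww_1(\ee-\xx)D$. For $l=0,1$ put
\begin{align*}
f_l(\xx)=\frac{\dd R_{LN}}{\dd\xx}(\ee-\xx)\;\Ex\left[\left(\log\frac{\det\yy_1'}{\det\yy_1}\right)^l\prod_{i=2}^L(\det\yy_i)^{-N}\right],
\end{align*}
and let $f_l=0$ on $\VV\setminus\DD$. These functions are nonnegative and $K$-invariant. They are continuous on $\VV$, because $LN>\nu$. For $\xx=\ee/\kappa$ the chain closes up into a pair of configurations on the ring. The expectation in the theorem is that of a $G$-invariant function of $(\yy,\yy')$, so it may be computed given $\yy_1=\ee/\kappa$. It therefore equals $f_1(\ee/\kappa)/f_0(\ee/\kappa)$.

For $s=s(\zeta)$ with all $\mathrm{Re}\,\zeta_j>0$ we have
\begin{align*}
\widehat{f_0}(\zeta)=\int_{\yy_1>0}\Delta_{s-\nu}(\yy_1)\prod_{i=2}^L(\det\yy_i)^{-N}\prod_{i=1}^LR_p(\dd\xx_i)R_q(\dd\vb_i),
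\end{align*}
where $\yy_{L+1}=\ee$, $\yy_i'=\yy_{i+1}-\vb_i$ and $\yy_i=\yy_i'-\xx_i$. By \eqref{conv}, integration in $\xx_1$ and $\vb_1$ turns $\Delta_{s-\nu}(\yy_1)$ into
$$\Delta_{s+N-\nu}(\yy_2)\prod_j\frac{\Gamma(\zeta_j)}{\Gamma(\zeta_j+N)}.$$
The factor $(\det\yy_2)^{-N}$ restores the exponent $s-\nu$, and we may repeat the step. For $f_1$ only the integration in $\xx_1$ is different. There we replace $s$ by $s+\epsilon$ in \eqref{conv}, divide by $(\det\bb)^\epsilon$ and apply $-\partial_\epsilon$ at $\epsilon=0$. We obtain
\begin{align*}
\widehat{f_0}(\zeta)=\prod_{j=1}^r\left(\frac{\Gamma(\zeta_j)}{\Gamma(\zeta_j+N)}\right)^L,\qquad\widehat{f_1}(\zeta)=\widehat{f_0}(\zeta)\sum_{j=1}^rV(\zeta_j).
\end{align*}
In particular, $f_l$ times a large power of $\det$ is integrable. By \eqref{cond}, Theorem \ref{sph}(b) applies for large $\sigma$. It identifies $f_1(\ee/\kappa)$ and $f_0(\ee/\kappa)$, up to a common positive factor, with the numerator and the denominator of $\Lambda_r$.
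\end{proof}

We can now prove the main result.

\begin{theorem}[Lyapunov spectrum]\label{main}
Let $\VV$ be an irreducible symmetric cone, $p,q>(r-1)d/2$, $\kappa>1$ and $L(p+q)>1+(r-1)d$. For every strictly increasing initial configuration on the ring, almost surely
\begin{align*}
\lim_{t\to\infty}\frac1t\log\lambda_k(Z_1(t))=\gamma_k=\Lambda_k-\Lambda_{k-1},\qquad k=1,\ldots,r.
\end{align*}
\end{theorem}
\begin{proof}
The set $\mathcal{X}$ of strictly increasing configurations is open and convex in $\En^L$, and $\pi$ is equivalent to Lebesgue measure on $\mathcal{X}$. The measure $\widetilde\mu$ is equivalent to Lebesgue measure on the open set
$$\{\yy_1<\yy_1'<\yy_2<\ldots<\yy_L'<\kappa\yy_1\}\subset\mathcal{X}\times\mathcal{X}.$$
Suppose that a bounded function satisfies $F(\yy)=F(\yy')$ for $\widetilde\mu$-almost all pairs. Every $\yy\in\mathcal{X}$ has a partner $\yy'$ in this open set. Using a product neighbourhood of $(\yy,\yy')$ we see that $F$ is almost everywhere constant near $\yy$. As $\mathcal{X}$ is connected, $F$ is almost everywhere constant. Hence the chain of orbits in Theorem \ref{inv} is ergodic.

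Adjoin to the orbit of $Z(t)$ the variable $\log\det Z_1(t)-\log\det Z_1(t-1)$, which lies in $[0,r\log\kappa]$. The transition law of the extended chain depends only on the orbit, so this chain is also stationary and ergodic. By Birkhoff's theorem and Theorem \ref{mean}, $t^{-1}\log\det Z_1(t)\to\Lambda_r$ almost surely, for almost every initial configuration. Since $Z(1)$ has a density, the same holds for every initial configuration.

By \eqref{closed}, we may apply this result to the walk $P_khZ$ on $\VV^{(k)}$, for any $h\in K$. Thus $t^{-1}\log\Delta_k(hZ_1(t))\to\Lambda_k$ almost surely. Now \eqref{minors} gives $t^{-1}\sum_{j\leq k}\log\lambda_j(Z_1(t))\to\Lambda_k$.
\end{proof}

We turn to circuits. Let $n=L(n_1+n_2)$ and divide a vector $v\in\KK^n$ into $L$ blocks $v_i\in\KK^{n_1+n_2}$. Define the twisted shift by $(Sv)_i=v_{i+1}$, where $v_{L+1}=\sqrt\kappa\,v_1$. Let $\Pi$ keep the first $n_1$ coordinates of each block. Let $\mathcal{V}_1,\mathcal{V}_2,\ldots$ be block diagonal matrices with independent Haar distributed unitary blocks over $\KK$, and put
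\begin{align*}
\mathcal{U}_t=(S\Pi+I-\Pi)\mathcal{V}_t,\qquad M_t=(\mathcal{U}_t\cdots\mathcal{U}_1)^*(\mathcal{U}_t\cdots\mathcal{U}_1).
\end{align*}
For $\kappa=1$ this would be the brickwork circuit seen in a moving frame. By the Furstenberg--Kesten theorem, the limits $\gamma_k(n_1,n_2)=\lim t^{-1}\log\lambda_k(M_t)$ exist almost surely and in $L^1$, and they are deterministic.

\begin{theorem}[Haar circuits]\label{circuit}
Let $p=n_1d/2$, $q=n_2d/2$ and $\kappa>1$. For every $k$ satisfying \eqref{cond},
$$\gamma_k(n_1,n_2)=\Lambda_k-\Lambda_{k-1}.$$
Moreover, $\gamma_{n+1-k}(n_1,n_2)=L^{-1}\log\kappa-\gamma_k(n_2,n_1)$ for all $k\leq n$, and the sum of the $n$ exponents is $n_1\log\kappa$.
\end{theorem}
Condition \eqref{cond} holds for $k\leq n/2$ if $\KK=\mathbb{C}$ or $\mathbb{H}$, and for $k<n/2$ if $\KK=\RR$. So the theorem determines all the exponents, except for the two middle ones when $\KK=\RR$ and $n$ is even.

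\begin{proof}
Let $\Psi\in\KK^{n\times k}$ have full rank and be independent of the circuit, and put $\Psi(t)=\mathcal{U}_t\cdots\mathcal{U}_1\Psi$. Let $Z(t)$ be the configuration in $S_k(\KK)$ whose increments are the Gram matrices $\Psi_i(t)^*\Psi_i(t)$ of the blocks. A gate splits the $i$th increment into $\xx_i+\vb_i$ according to $\beta_{p,q}$. After the shift, the new increment is $\vb_i+\xx_{i+1}$, with $\xx_{L+1}=\kappa\xx_1$. Hence $Z$ is the beta random walk in case (C), and $(\kappa-1)Z_1(t)=\Psi^*M_t\Psi$.

Take $\Psi$ on the Stiefel manifold $\{\Psi^*\Psi=I\}$, with density proportional to $\prod_i(\det Z_i(0))^{-N}$ with respect to the uniform law. This density is bounded, and the orbit of $Z(0)$ has the stationary law. By Theorems \ref{inv} and \ref{mean},
$$\Ex\log\det(\Psi^*M_t\Psi)=t\Lambda_k.$$
Let $P$ be the projection onto the span of $k$ leading eigenvectors of $M_t$. Then
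\begin{align*}
\det(\Psi^*P\Psi)\prod_{j\leq k}\lambda_j(M_t)\leq\det(\Psi^*M_t\Psi)\leq\prod_{j\leq k}\lambda_j(M_t).
\end{align*}
For uniform $\Psi$, the variable $\det(\Psi^*P\Psi)$ is a product of scalar beta variables whose laws do not depend on $P$. So $\Ex|\log\det(\Psi^*P\Psi)|$ is bounded in $t$ for our $\Psi$ as well. This proves the first claim.

Next, $\mathcal{U}_t^{-1}=\mathcal{V}_t^{-1}S^{-1}(\Pi+S(I-\Pi))$. The shift $S$ commutes with $\Pi$, and conjugation by $S$ permutes the blocks of $\mathcal{V}_t$. Therefore, up to unitary factors, $(\mathcal{U}_t\cdots\mathcal{U}_1)^{-1}$ is distributed as $S^{-t}$ times the product of $t$ steps of the circuit with $n_1$ and $n_2$ exchanged. Since $S^L=\sqrt\kappa\,I$, the second claim follows. The last one holds because $\det M_t=\kappa^{n_1t}$.
\end{proof}

\begin{remark}
For $U(2)$ gates we have $d=2$, $p=q=1$, $\omega(x)=x^2$ and $V(\zeta)=1/\zeta$. By Andr\'eief's identity, for $k\leq L$,
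\begin{align*}
\gamma_1+\ldots+\gamma_k=\frac{\partial}{\partial\epsilon}\Big|_{\epsilon=0}\log\det\left[\int_{1+\ii\RR}\frac{\zeta^{j+l}\,\kappa^\zeta\,(1+\epsilon/\zeta)}{\zeta^L(\zeta+1)^L}\,\dd\zeta\right]_{j,l=0}^{k-1}.
\end{align*}
\end{remark}

\section{Large rings}
For $a>0$ define
\begin{align*}
D_k(a)=\frac{\int_{\RR^k}a|\tau|^2e^{-a|\tau|^2/2}\omega_k(\tau)\,\dd\tau}{\int_{\RR^k}e^{-a|\tau|^2/2}\omega_k(\tau)\,\dd\tau}.
\end{align*}
The denominator is, up to normalization, the diagonal value of the heat kernel of $\VV^{(k)}$ with the bottom of the spectrum removed. Thus $D_k$ is an effective dimension of this symmetric space at time $a$. Its large-time value is called the pseudo-dimension, see \cite{ABJ}.

\begin{theorem}[Finite-size corrections]\label{large}
Fix $d$, $p$, $q$, $k$ and $u_0>0$, and let $\kappa=e^{Lu}$. As $L\to\infty$, uniformly in $0<u\leq u_0$,
\begin{align}\label{cross}
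\Lambda_k=kH(u)-\frac{A(u)H''(u)}{2L}\Big(D_k\big(LA(u)\big)+o(1)\Big).
\end{align}
In particular, the exponents $\gamma_k=\Lambda_k-\Lambda_{k-1}$ of Theorems \ref{main} and \ref{circuit} satisfy
\begin{align*}
\gamma_k&=H(u)-\frac{A(u)H''(u)}{2L}\big(2k-1+o(1)\big)&&\mbox{if }Lu^2\to\infty,\\
\gamma_k&=H(u)-\frac{pq\,u^2}{2N^3L}\big(1+(k-1)d+o(1)\big)&&\mbox{if }Lu^2\to0.
\end{align*}
\end{theorem}
\begin{proof}
In \eqref{Lambda} choose $\sigma$ with $U(\sigma)=u$. Then $\sigma\geq\sigma_0=U^{-1}(u_0)$. Constants below do not depend on $u$ or $L$. We write $A,H,H',H''$ for the values at $u$. Since $b$ is bounded above and below, $A\asymp\sigma^{-2}$. The density of $\sigma\xi$ is bounded below on $[1,2]$, and $\rho'$ is bounded below on $[0,2/\sigma_0]$. Hence \eqref{Hder} gives
\begin{align}\label{lower}
A^2H''\geq c\,\sigma^{-4}.
\end{align}

The logarithmic derivative of $\kappa^\zeta(\Gamma(\zeta)/\Gamma(\zeta+N))^L$ is $L(u-U(\zeta))$. As the denominator of $\Lambda_k$ does not depend on $\sigma$, we have $\int\sum_j(U(\zeta_j)-u)W_k\,\dd\tau=0$. Therefore
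\begin{align}\label{centered}
\Lambda_k-kH=\frac{\int\sum_jE(\tau_j)\prod_j\chi(\tau_j)^L\,\omega_k(\tau)\,\dd\tau}{\int\prod_j\chi(\tau_j)^L\,\omega_k(\tau)\,\dd\tau},
\end{align}
where, for real $\theta$,
\begin{align*}
\chi(\theta)&=e^{\ii u\theta}\frac{\Gamma(\sigma+\ii\theta)\Gamma(\sigma+N)}{\Gamma(\sigma)\Gamma(\sigma+N+\ii\theta)}=\exp\int_0^\infty(e^{-\ii\theta x}-1+\ii\theta x)e^{-\sigma x}b(x)\frac{\dd x}{x},\\
E(\theta)&=V(\sigma+\ii\theta)-H-H'\cdot\big(U(\sigma+\ii\theta)-u\big)\\
&=\int_0^\infty(e^{-\ii\theta x}-1+\ii\theta x)(\rho(x)-H')e^{-\sigma x}b(x)\,\dd x.
\end{align*}
Since $\rho$ is Lipschitz, \eqref{Hder} gives $|\rho(x)-H'|\leq C(x+1/\sigma)$. Taylor's formula and the bounds on $b$ now yield, for all $\theta$,
\begin{gather*}
\log\chi(\theta)=-\tfrac12A\theta^2+O(|\theta|^3\sigma^{-3}),\qquad|\chi(\theta)|\leq(1+\theta^2/\sigma^2)^{-c},\\
E(\theta)=-\tfrac12A^2H''\theta^2+O(|\theta|^3\sigma^{-5}).
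\end{gather*}
Put $a=LA$ and $\theta=y/\sqrt a$, so that $|\theta|/\sigma\asymp|y|/\sqrt L$. Then $\chi^L\to e^{-y^2/2}$ locally uniformly in $y$ and uniformly in $u$. Also $|\chi|^L\leq(1+cy^2/L)^{-cL}$, and by \eqref{lower},
$$E=-\frac{AH''}{2L}\Big(y^2+O\big(|y|^3/\sqrt L\big)\Big).$$
Finally, for all $a>0$,
\begin{align}\label{dom}
c\min(y^2,|y|^d)\leq\frac{\omega(y/\sqrt a)}{\omega(1/\sqrt a)}\leq C\max(y^2,|y|^d).
\end{align}
Divide both integrals in \eqref{centered} by $\omega(1/\sqrt a)^{k(k-1)/2}$ and pass to the variables $y_j$. By dominated convergence, each differs from its Gaussian version by $o(1)$, uniformly in $u$, once the factor $AH''/(2L)$ is taken out of the numerator. By \eqref{dom}, the Gaussian denominator is bounded away from zero and the Gaussian numerator is bounded. This proves \eqref{cross}.

The ratio in \eqref{dom} tends to $y^2$ as $a\to\infty$ and to $|y|^d$ as $a\to0$. For a weight on $\RR^k$ that is homogeneous of degree $m$, the Gaussian mean of $|y|^2$ is $k+m$. Hence
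$$D_k(\infty)=k^2,\qquad D_k(0)=k+dk(k-1)/2.$$
It remains to note that $A\asymp u^2$. Moreover, as $u\to0$ we have $\sigma\sim N/u$ and $A\sim u^2/N$, and \eqref{Hder} gives $H''\to2\rho'(0)/N=pq/N^2$.
\end{proof}

\begin{remark}
For fixed $u$, the gaps $\gamma_k-\gamma_{k+1}$ are asymptotic to $A(u)H''(u)/L$, whatever the cone. For fixed $\kappa$, they are asymptotic to $d\,pq(\log\kappa)^2/(2N^3L^3)$. The transition takes place when $\log\kappa$ is of order $\sqrt L$. For $d=2$ the function $D_k$ is constant.
\end{remark}

\section{Beta-Riesz initial conditions on the line}
In this section we assume (R) and $r\geq2$. For $\zeta\in(0,\infty)^r$, let $\Theta_i$, $i\in\mathbb{Z}$, be independent elements of $\TT$ with $\Theta_i\ee\sim\mathcal{BR}(s(\zeta),N)$. Let $Q_\zeta$ be the law of the increasing sequence defined by
$$Z_0=\ee,\qquad T_{Z_i}=T_{Z_{i+1}}\Theta_i.$$
By \eqref{tri}, each pivot $\delta_j(Z_i)$ is a multiplicative random walk, and $i^{-1}\log\delta_j(Z_i)\to U(\zeta_j)$ almost surely as $|i|\to\infty$. In rank one, the walk started from this law is called the \emph{scalar stationary walk} with parameter $\zeta$.

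Part (a) of the following lemma is the lattice form of the independence property in \cite[Theorem 1]{Ko}. Part (b) uses permutation of drifts, an idea familiar from Burke-type theorems such as those in \cite{OY}.

\begin{lemma}\label{stat}
(a) If $Z(0)\sim Q_\zeta$, then for all $t$ and $i$ the recentred sequence $\big(T_{Z_i(t)}^{-1}Z_{i+m}(t)\big)_{m\in\mathbb{Z}}$ has law $Q_\zeta$.

(b) If $\zeta'$ is a permutation of $\zeta$, then $Q_\zeta$ and $Q_{\zeta'}$ agree on $K$-invariant events.
\end{lemma}
\begin{proof}
Let $s=s(\zeta)$. Under $Q_\zeta$, any $\ell+1$ consecutive terms, recentred so that the last one is $\yy_\ell=\ee$, have density proportional to
\begin{align}\label{window}
\Delta_{s-\nu}(\yy_0)\prod_{i=0}^{\ell-1}\det(\yy_{i+1}-\yy_i)^{N-\nu}\prod_{i=1}^{\ell-1}(\det\yy_i)^{-N}.
\end{align}
One step of the walk produces $\yy_0',\ldots,\yy_{\ell-1}'$ and replaces each factor $\det(\yy_{i+1}-\yy_i)^{N-\nu}$ by $\det(\yy_i'-\yy_i)^{p-\nu}\det(\yy_{i+1}-\yy_i')^{q-\nu}$. Integrate out $\yy_0$ by \eqref{conv}, and $\yy_1,\ldots,\yy_{\ell-1}$ by Lemma \ref{euler}. What remains is \eqref{window} for $\yy'$, with $\ell-1$ in place of $\ell$, times a function of $\yy_{\ell-1}'$. By \eqref{tri}, recentring at $\yy_{\ell-1}'$ gives the required law. This proves (a).

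A $K$-invariant function of $(Z_{-\ell},\ldots,Z_\ell)$, where $Z_0=\ee$, extends to a $G$-invariant function. Its expectation may thus be computed from \eqref{window}, for a window of length $2\ell$. Averaging over $K$ replaces $\Delta_s(\yy_0)$ by the spherical function, which is symmetric in $\zeta$. So the $K$-averages of $Q_\zeta$ and $Q_{\zeta'}$ have the same finite-dimensional distributions, which proves (b).
\end{proof}

By (b), the order of the parameters does not affect the law of the eigenvalues. We take them decreasing. The usual beta law corresponds to $\zeta_j=\zeta_1-(j-1)d/2$.

\begin{theorem}[Separation into scalar walks]\label{split}
Let $p,q>(r-1)d/2$ and $Z(0)\sim Q_\zeta$, where $\zeta_1>\ldots>\zeta_r>0$, and put $\varepsilon=\min_j(\zeta_j-\zeta_{j+1})$. There is a random $g\in G$, depending only on $Z(0)$, such that for each $j$
$$z_i^{(j)}(t)=\frac{\scalar{\cb_j,gZ_i(t)}}{\scalar{\cb_j,g\ee}}$$
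is the scalar stationary walk with parameter $\zeta_j$. If $z_i^{[j]}(t)$ denotes the $j$th largest of these $r$ numbers, then for all $t$, $i$, $j$,
\begin{align*}
\big\lVert\log\delta_j(Z_i(t))-\log z_i^{(j)}(t)\big\rVert_{L^2}+\big\lVert\log\lambda_j(Z_i(t))-\log z_i^{[j]}(t)\big\rVert_{L^2}\leq C/\varepsilon.
\end{align*}
The constant $C$ is bounded when $\zeta$ stays in a compact subset of $(0,\infty)^r$.
\end{theorem}
The $r$ scalar walks are not claimed to be independent.

\begin{proof}
\emph{Step 1: the change of basis.} Let $Z\sim Q_\zeta$, and write $\nn_i$ and $\da_i$ for the two factors of $T_{Z_i}$. Then
$$\nn_{-m-1}=\nn_{-m}(\mathrm{Id}+J_m),\qquad J_m=\da_{-m}\big(\nn(\Theta_{-m-1})-\mathrm{Id}\big)\da_{-m}^{-1}.$$
The operator $J_m$ is raising. Conjugation by $\da_{-m}$ multiplies its block from $\En_{jl}$ to $\En_{j'l'}$ by $e^{S_m}$, where
$$S_m=\tfrac12\log\frac{\delta_{j'}\delta_{l'}}{\delta_j\delta_l}(Z_{-m}).$$
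There are finitely many such random walks $S$. Their steps have uniform exponential moments. Since $U(\zeta_1)<\ldots<U(\zeta_r)$, the steps have mean at most $-2c\varepsilon$. Let $M$ be the supremum of $S_m+c\varepsilon m$ over all $m\geq0$ and all these walks. Doob's inequality gives $\mathsf{P}(M>x)\leq Ce^{-c'\varepsilon x}$. We have
\begin{align*}
\Sigma:=\sum_{m\geq0}\norm{J_m}\leq Ce^M\,\Xi,\qquad\Xi=\sum_{m\geq0}e^{-c\varepsilon m}\norm{\nn(\Theta_{-m-1})}.
\end{align*}
As $\Theta_i\ee\leq\ee$, we have $\norm{\Theta_i}\leq1$, and so $\norm{\nn(\Theta_i)}\leq\max_j1/\delta_j(\Theta_i\ee)$. Hence $\Ex\,\Xi^\alpha\leq C/\varepsilon$ for a small fixed $\alpha>0$. It follows that $\norm{\log(1+\Sigma)}_{L^2}\leq C/\varepsilon$.

Thus $\nn_i$ converges almost surely, as $i\to-\infty$, to some $\nn_\infty(Z)\in\TT$. Long products of raising operators vanish, so the norms of $\nn_\infty(Z)$ and of its inverse are bounded by a polynomial in $\Sigma$. Therefore
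\begin{align}\label{eta}
\eta(Z):=\log\max\big(\norm{\nn_\infty(Z)},\norm{\nn_\infty(Z)^{-1}}\big)\quad\mbox{satisfies}\quad\norm{\eta(Z)}_{L^2}\leq C/\varepsilon.
\end{align}
We put $g=\nn_\infty(Z(0))^{-1}$.

\emph{Step 2: the limit is conserved.} Fix $t$ and write $T_{Z_i(t)}=T_{Z_i(0)}\Theta_i'$. The law of $\Theta_i'$ does not depend on $i$. The unipotent factors of $T_{Z_i(t)}$ and $T_{Z_i(0)}$ differ by $\da_i\nn(\Theta_i')\da_i^{-1}$, which tends to the identity in probability as $i\to-\infty$. Hence $\nn_\infty(Z(t))=g^{-1}$.

Let $\widetilde Z$ be the sequence $Z(t)$ recentred at $i$. It has law $Q_\zeta$ by Lemma \ref{stat}(a). With $T=T_{Z_i(t)}$ we have $g^{-1}=\nn_\infty(T\widetilde Z)=T\,\nn_\infty(\widetilde Z)\,\da(T)^{-1}$, and so $gZ_i(t)=\da(T)\nn_\infty(\widetilde Z)^{-1}\ee$. Consequently,
\begin{align}\label{sandwich}
e^{-\eta(\widetilde Z)}\sum_l\delta_l(Z_i(t))\,\cb_l\leq gZ_i(t)\leq e^{\eta(\widetilde Z)}\sum_l\delta_l(Z_i(t))\,\cb_l.
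\end{align}
Both estimates in the theorem follow from \eqref{sandwich}, \eqref{eig} and \eqref{eta}.

\emph{Step 3: the law of $z^{(j)}$.} Given $Z(0)$, the element $g$ is fixed. By \eqref{closed}, $z^{(j)}$ is then a scalar beta random walk. It remains to find its law at time $0$.

Call $\cb\in\bar\VV\setminus\{0\}$ a \emph{$j$-direction} of a sequence $Z$ if
$$i^{-1}\log\scalar{\cb,Z_i}\to U(\zeta_j)\qquad\mbox{both as }i\to+\infty\mbox{ and as }i\to-\infty.$$
Take $t=0$ in \eqref{sandwich}. By the Borel--Cantelli lemma, $\eta(\widetilde Z)=o(|i|)$ almost surely. Thus, simultaneously for all $\cb\in\bar\VV$,
$$\scalar{g^*\cb,Z_i}=e^{o(|i|)}\sum_l\scalar{\cb,\cb_l}e^{iU(\zeta_l)}.$$
The numbers $U(\zeta_l)$ are distinct. So $g^*\cb$ is a $j$-direction if and only if $\cb\neq0$ and $\scalar{\cb,\cb_l}=0$ for all $l\neq j$, that is, if and only if $\cb$ is a positive multiple of $\cb_j$. Hence $Q_\zeta$-almost every sequence has a $j$-direction $\cb$, which is unique up to scale, and
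$$\Phi(Z)=\big(\scalar{\cb,Z_i}/\scalar{\cb,Z_0}\big)_{i\in\mathbb{Z}}$$
equals $z^{(j)}(0)$. The uniqueness event and the map $\Phi$ are $K$-invariant. They are universally measurable, since being a $j$-direction is a Borel relation.

By Lemma \ref{stat}(b), we may compute the law of $\Phi$ under $Q_{\zeta'}$, where $\zeta'$ is a permutation of $\zeta$ with $\zeta_1'=\zeta_j$. Under this measure, $\scalar{\cb_1,Z_i}=\delta_1(Z_i)$ has the scalar stationary law with parameter $\zeta_j$. In particular $\cb_1$ is a $j$-direction, and by uniqueness $\Phi(Z)=(\delta_1(Z_i))_i$.
\end{proof}

We need the following scalar result of Bal\'azs, Rassoul-Agha and Sepp\"al\"ainen \cite[Sections 3 and 4]{BRS}. In their notation $(p,q,\zeta)=(\alpha,\beta,\lambda)$, and $\log z_i(t)$ is the stationary cocycle between the origin and the point $(-i,t+i)$.

\begin{theorem}\label{brs}
Let $z$ be the scalar stationary walk with parameter $\zeta>0$, and let $u=U(\zeta)$. The ratios $z_0(t)/z_0(t+1)$, $t\geq0$, are independent beta variables with parameters $(\zeta,p)$. For every $C_0>0$ there are $c,C>0$ such that, for large $t$ and $|i+H'(u)t|\leq C_0t^{2/3}$,
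$$ct^{2/3}\leq\mathrm{Var}\log z_i(t)\leq Ct^{2/3}.$$
The constants are uniform for $\zeta$ in compact subsets of $(0,\infty)$.
\end{theorem}

\begin{theorem}[KPZ exponent]\label{kpz}
Let $p,q>(r-1)d/2$ and $Z(0)\sim Q_\zeta$.
\begin{enumerate}
\item Let $\zeta_1>\ldots>\zeta_r>0$ be fixed, and let $i=-\lfloor H'(U(\zeta_j))t\rfloor$ for some $j$. Then, as $t\to\infty$,
$$\mathrm{Var}\log\delta_j(Z_i(t))\asymp t^{2/3},\qquad\mathrm{Var}\log\lambda_r(Z_i(t))\asymp t^{2/3}.$$
\item Let $\zeta_j=\sigma+b_jt^{-1/3}$, with fixed $\sigma>0$ and $b_1>\ldots>b_r$. Put $u=U(\sigma)$ and $i=-\lfloor H'(u)t\rfloor$. Then, for every $k\leq r$,
$$\big\lVert\log\lambda_k(Z_i(t))-t\big(H(u)-uH'(u)\big)\big\rVert_{L^2}=O(t^{1/3}).$$
\end{enumerate}
\end{theorem}
\begin{proof}
Put $u_l=U(\zeta_l)$. The variable $\log z_i^{(l)}(t)$ is the sum of $\log z_0^{(l)}(t)$ and $\log(z_i^{(l)}(t)/z_0^{(l)}(t))$. Each of these is a sum of independent identically distributed terms with exponential moments, and the total mean is $tH(u_l)+iu_l$.

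In (1), the claim for the pivot follows directly from Theorems \ref{split} and \ref{brs}. By strict convexity of $H$, the mean for $l=j$ is smaller than each of the other means by at least $ct$, for large $t$. Deviations of order $t$ have exponentially small probability. So $\log z_i^{[r]}(t)-\log z_i^{(j)}(t)\to0$ in $L^2$, and the claim for $\lambda_r$ follows in the same way.

In (2), we have $u_l-u=O(t^{-1/3})$. Hence each mean is $t(H(u)-uH'(u))+O(t^{1/3})$, and $|i+H'(u_l)t|=O(t^{2/3})$. By Theorem \ref{brs}, each $\log z_i^{(l)}(t)$ is within $O(t^{1/3})$ of $t(H(u)-uH'(u))$ in $L^2$, and so is each order statistic. The error in Theorem \ref{split} is $C/\varepsilon=O(t^{1/3})$.
\end{proof}

\end{document}
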